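# Universality without Detection: A Kraft Inequality for Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal methods for strongly convex optimization test the gradients they receive and retune themselves when a test fails. We ask what remains possible when every coefficient is fixed before the first query. Given the strong convexity constant, and under Lipschitz continuity, one fixed schedule attains the optimal rate for every Hölder exponent $\nu<1$, together with the optimal stochastic term. The same schedule converges linearly on smooth objectives, within a polylogarithmic factor of the accelerated exponent.

Our main result shows that such a loss is unavoidable, and determines it. Suppose that gradients carry a relative error, which may be as small as $\exp(-T^{1/8})$ for $T$ queries. Then every fixed-step method, whatever its memory, is matched by one of our schedules, up to a constant factor and a lower-order term in the exponent. For nondecreasing $\varphi$, the rate $\exp(-\Omega(T/(\sqrt\kappa\,\varphi(\kappa))))$ is attainable at all condition numbers $\kappa$ if and only if $\int_1^\infty d\kappa/(\kappa\varphi(\kappa))<\infty$.

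## 1 Introduction

The speed at which a $\lambda$-strongly convex function can be minimized depends on its smoothness. After $T$ gradient queries, the optimal error has order $1/T$ for Lipschitz objectives, and $T^{-(1+3\nu)/(1-\nu)}$ when the gradient is $\nu$-Hölder. For $L$-smooth objectives it is $\exp(-\Theta(T/\sqrt\kappa))$, where $\kappa=L/\lambda$ [Nemirovski and Nesterov, 1985; Doikov, 2022]. A method that reaches these rates without being told the smoothness is called *universal* [Nesterov, 2015].

**Smoothness Detection.** Zhao et al. [2025] obtained a method that is accelerated on smooth objectives and nearly optimal on Lipschitz ones. It knows $\lambda$, guesses the next weight of an online-to-batch conversion, and reduces the guess when it detects too much curvature. They note that detection confines their method to exact gradients. They also leave intermediate Hölder exponents open, and conjecture that their Lipschitz assumption is necessary. Jiang et al. [2026] and Kuruzov et al. [2026] have since obtained optimal rates for all Hölder exponents, even for unknown $\lambda$, again by testing exact oracle answers.

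This leads to our question: *how much does detection contribute, compared with the best weights chosen in advance?*

Existing results suggest that fixed coefficients should do poorly. Arjevani and Shamir [2016] proved that they cannot accelerate when $L$ is known and $\lambda$ is not. In our situation $\lambda$ is known and $L$ is not, and a fixed method that converges linearly on well-conditioned quadratics diverges on others. Lipschitz continuity changes the answer, because it limits the damage done by an unstable step.

**Our Contributions.** We give a construction and a matching lower bound, summarized in Table 1.

*(i)* A fixed *staircase* of weights attains the optimal rate for every $\nu<1$, with no logarithmic factor. It uses no function values and no tests, and it tolerates stochastic gradients of unknown variance. On smooth objectives its rate is $\exp(-\Omega(T/(\sqrt\kappa\log^2 2\kappa)))$.

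*(ii)* With slightly inexact gradients, staircases are optimal among all fixed-step methods, at all condition numbers simultaneously. The attainable exponents obey an inequality like Kraft's inequality for code lengths. In particular, the denominator $\sqrt\kappa\log^{1+\epsilon}2\kappa$ is attainable for every $\epsilon>0$, and $\sqrt\kappa\log 2\kappa$ is not.

**Table 1.** Rates for strongly convex optimization with unknown smoothness. Stochastic gradients add $\mathcal O(\sigma^2/(\lambda T))$ in the third row.

| Result | Detection | Smooth case | Hölder case, $\nu<1$ |
|---|---|---|---|
| Zhao et al. [2025] | Yes | $\exp(-T/(6\sqrt\kappa))$ | $(\log T)/T$ for $\nu=0$ |
| Jiang et al. [2026]; Kuruzov et al. [2026] | Yes | Optimal order | Optimal order |
| Theorem 1 | No | $\exp(-T/(8\sqrt\kappa\log_2T))$ | Optimal order |
| Corollary 1 (lower bound, rounded gradients) | No | $\exp(-\mathcal O(T/(\sqrt\kappa\log T)))$ for some $\kappa$ | |

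**Organization.** Section 2 fixes the model. Section 3 presents the schedule, Section 4 gives the lower bound, and Section 5 concludes. The appendices contain the proofs.

## 2 Problem Setups and Preliminaries

**Notations.** The norm is Euclidean, $[J]=\{1,\dots,J\}$, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. We write $\mathcal D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$. At a non-smooth point, $\nabla h$ denotes a fixed subgradient.

### 2.1 Offline Optimization: Objectives and Oracles

We minimize $\ell$ over a closed convex set $\mathcal X\subseteq\mathbb R^d$, starting from $0\in\mathcal X$. The minimizer is $x_\star$.

**Assumption 1.** The objective is $\ell(x)=\frac\lambda2\|x\|^2+h(x)$, where $\lambda>0$ is known, $h$ is convex, and $\|\nabla h\|\le G$ on $\mathcal X$.

This covers regularized Lipschitz losses on $\mathbb R^d$. It also covers the setting of Zhao et al. [2025], where $\ell$ is $\lambda$-strongly convex with $\|\nabla\ell\|\le G_0$ on $\mathcal X$. There $\lambda\|x\|\le2G_0$ on $\mathcal X$, so we may take $G=3G_0$.

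We call the objective *$(L_\nu,\nu)$-Hölder smooth* if
$$\mathcal D_h(y,x)\le\frac{L_\nu}{1+\nu}\|y-x\|^{1+\nu}\qquad\text{for all }x,y\in\mathcal X.$$
Since $\mathcal D_h\le\mathcal D_\ell$, this holds whenever $\nabla\ell$ or $\nabla h$ is $\nu$-Hölder with constant $L_\nu$. When $\nabla\ell$ is $L$-Lipschitz, we call $\ell$ *$L$-smooth* and put $\kappa=L/\lambda$.

A query at $x_t$ returns $g_t=\nabla\ell(x_t)+\xi_t$. We consider two oracles.

*(i) Stochastic:* given the past, $\mathbb E\xi_t=0$ and $\mathbb E\|\xi_t\|^2\le\sigma^2$. Exact gradients are the case $\sigma=0$.

*(ii) Rounded:* $\xi_t$ is arbitrary subject to $\|\xi_t\|\le\eta\|\nabla\ell(x_t)\|$. This is the relative error model of Polyak [1987].

### 2.2 Fixed-Step Methods: Coefficients and Exponents

**Definition 1 (Fixed-Step Method).** On $\mathcal X=\mathbb R^d$, a fixed-step method $\mathcal A$ with $T$ queries is an array of real numbers $H_{ts}$ chosen before the run. It generates
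$$x_t=-\frac1\lambda\sum_{s<t}H_{ts}\,g_s,\qquad t=1,\dots,T+1,$$
and outputs $x_{T+1}$. The array may depend on $T,\lambda,G$ and $\eta$.

There is no restriction on the signs or sizes of the coefficients. The class includes every step-size and momentum schedule, scheduled restarts, and linear combinations of parallel runs.

Let $\mathcal F(\kappa)$ consist of the $\kappa\lambda$-smooth objectives that satisfy Assumption 1 on $\mathbb R^d$, for any $d$. The *exponent* $\mathcal E_{\mathcal A}(\kappa)$ is defined by
$$\sup\big(\ell(x_{T+1})-\ell(x_\star)\big)=\frac{G^2}{\lambda}\exp\big(-\mathcal E_{\mathcal A}(\kappa)\big).$$
The supremum runs over $\ell\in\mathcal F(\kappa)$ and all answers of the rounded oracle. Full acceleration means $\mathcal E_{\mathcal A}(\kappa)=\Omega(T/\sqrt\kappa)$.

## 3 Universal Optimization with a Fixed Schedule

Section 3.1 explains the schedule, and Section 3.2 states its rates.

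### 3.1 A Staircase of Weights

For a weight $\beta\in(0,\frac12]$, consider the iteration
$$
\begin{aligned}
x_t&=(1-\beta)y_{t-1}+\beta v_{t-1},\\
v_t&=\Pi_{\mathcal X}\big[(1-\beta)v_{t-1}+\beta(x_t-g_t/\lambda)\big],\\
y_t&=(1-\beta)y_{t-1}+\beta v_t.
\end{aligned}\tag{1}
$$
This is a standard accelerated scheme [Tseng, 2008; Ghadimi and Lan, 2012]. In online-to-batch terms, $v_t$ is the online decision, $y_t$ is the weighted average, and $\beta$ is the newest round's share of the total weight. Define
$$\Phi_t=\ell(y_t)-\ell(x_\star)+\frac\lambda2\|v_t-x_\star\|^2,\qquad
\delta(\beta)=\sup_{x,y\in\mathcal X}\Big\{\mathcal D_h(y,x)-\frac{\lambda}{8\beta^2}\|y-x\|^2\Big\}.$$
The next estimate follows the inexact-smoothness analysis of Devolder et al. [2013].

**Lemma 1.** *Under Assumption 1, iteration (1) satisfies*
$$\Phi_t\le(1-\beta)\Phi_{t-1}+\delta(\beta)+\frac{2\beta^2}{\lambda}\|\xi_t\|^2-\beta\langle\xi_t,v_{t-1}-x_\star\rangle.$$
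*Moreover:*

*(a) $\delta(\beta)\le8\beta^2G^2/\lambda$.*

*(b) $\delta(\beta)=0$ if $\ell$ is smooth with $\kappa\le1/(4\beta^2)$.*

*(c) If the objective is $(L_\nu,\nu)$-Hölder smooth with $\nu<1$, then $\delta(\beta)\le\beta R_\nu(2\beta)^{b_\nu}$, where*
$$b_\nu=\frac{1+3\nu}{1-\nu},\qquad R_\nu=\Big(\frac{L_\nu^2}{\lambda^{1+\nu}}\Big)^{\frac1{1-\nu}}.$$

With exact gradients, $\Phi_t$ therefore contracts at speed $\beta$ toward the level $\delta(\beta)/\beta$. If $\beta$ is too large, part (a) still keeps $\Phi_t=\mathcal O(G^2/\lambda)$. If $\beta$ is too small, part (b) shows that earlier progress is kept. So we can try all weights in decreasing order and never learn which one was right.

> **Algorithm 1: Staircase Schedule**
>
> **Input:** $\lambda$ and stage lengths $n_1,\dots,n_J$.
> 1. Set $y_0=v_0=0$.
> 2. For $j=1,\dots,J$, run $n_j$ further iterations of (1) with $\beta=2^{-j-1}$.
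>
> **Output:** the last average $\hat y$.

On $\mathbb R^d$, Algorithm 1 is a fixed-step method.

### 3.2 Implication to Hölder Smooth and Stochastic Optimization

We divide half of the budget according to a distribution $\pi$ over the scales of $\kappa$. The other half favors the last stages, which remove the noise and the error due to non-smoothness.

**Theorem 1.** *Let $\pi_j\ge0$ with $\sum_{j\ge1}\pi_j\le1$, and let $T\ge2$. Run Algorithm 1 with*
$$J=\lfloor\log_2T\rfloor,\qquad n_j=\Big\lfloor\frac T2\Big(\pi_j+\frac14\,2^{-(J-j)/2}\Big)\Big\rfloor.$$
*It makes at most $T$ queries. Under Assumption 1 and the stochastic oracle, the following hold.*

*(i) If the objective is $(L_\nu,\nu)$-Hölder smooth with $\nu\in[0,1)$, then*$$\mathbb E\ell(\hat y)-\ell(x_\star)\le\frac{C_\nu R_\nu}{T^{b_\nu}}+\frac{C\sigma^2}{\lambda T}+\frac{2G^2}{\lambda}e^{-\sqrt T/32}.$$

*(ii) If $\ell$ is smooth with $\kappa\le4^j$ for some $j\ge1$, then*
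$$\mathbb E\ell(\hat y)-\ell(x_\star)\le\frac{3G^2}{\lambda}\exp\Big(-\frac{\pi_jT}{2^{j+2}}\Big)+\frac{C\sigma^2}{\lambda T}.$$

*Here $C$ is absolute, and $C_\nu$ depends only on $\nu$.*

For $\nu=0$, part (i) gives $\mathcal O((G^2+\sigma^2)/(\lambda T))$. Taking $\pi$ uniform on $[J]$ gives the smooth rate in Table 1. Taking $\pi_j=1/(j(j+1))$ gives $\exp(-\Omega(T/(\sqrt\kappa\log^22\kappa)))$.

**Remark 1.** Geometrically decreasing parameters are a known way to adapt to noise. The closest results are those of Aybat et al. [2019] and Vaswani et al. [2022], whose accelerated schedules take $L$, or an estimate of it, as input. The staircase starts at the scale of $\lambda$ and deliberately passes through unstable stages. Unlike a logarithmic grid search [Roulet and d'Aspremont, 2020], it never compares candidates.

## 4 The Limits of Fixed-Step Methods

The staircase pays separately for each scale of $\kappa$. Section 4.1 shows that every fixed-step method does so. Section 4.2 examines the roles of detection and Lipschitz continuity.

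### 4.1 A Kraft Inequality for Convergence Exponents

**Theorem 2.** *Let $T,J\ge1$, $K=4^J$ and $0<\eta\le1/(5K)$.*

*(i) For all integers $n_k\ge0$ with $\sum_{k=1}^Jn_k\le T$, Algorithm 1 satisfies*
$$\mathcal E(4^j)\ge\frac14\sum_{k=j}^J\frac{n_k}{2^k}-\ln4\qquad\text{for all }j\in[J].$$

*(ii) For every fixed-step method $\mathcal A$ with $T$ queries, there are integers $n_k\ge0$ with $\sum_{k=1}^Jn_k\le T$ such that*
$$\mathcal E_{\mathcal A}(4^j)\le16\sum_{k=j}^J\frac{n_k}{2^k}+CK\ln^3\frac T\eta\qquad\text{for all }j\in[J],$$
*where $C$ is absolute. Consequently,*
$$\sum_{j=1}^J2^j\,\mathcal E_{\mathcal A}(4^j)\le32T+2CK^{3/2}\ln^3\frac T\eta.\tag{2}$$

The classical lower bound limits each term on the left of (2) to $\mathcal O(T)$. Inequality (2) gives all the terms a single budget of that size.

**Corollary 1.** *Let $T\to\infty$ with $\exp(-T^{1/8})\le\eta\le1/T$.*

*(i) Over fixed-step methods with $T$ queries,*
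$$\sup_{\mathcal A}\ \inf_{1\le\kappa\le T^{1/3}}\sqrt\kappa\,\mathcal E_{\mathcal A}(\kappa)=\Theta\Big(\frac T{\log T}\Big).$$

*(ii) Let $\varphi:[1,\infty)\to(0,\infty)$ be nondecreasing. There exist $c>0$ and fixed-step methods $\mathcal A_T$ with $T$ queries such that*
$$\liminf_{T\to\infty}\frac{\mathcal E_{\mathcal A_T}(\kappa)}T\ge\frac c{\sqrt\kappa\,\varphi(\kappa)}\qquad\text{for every }\kappa\ge1$$
*if and only if $\int_1^\infty\frac{d\kappa}{\kappa\varphi(\kappa)}<\infty$.*

Lower bounds for fixed coefficients usually study the polynomial that describes the method on quadratics [Arjevani and Shamir, 2016]. Here that polynomial is not enough. It is exponentially large for the staircase, which nevertheless converges because $\nabla h$ saturates.

We instead trace the output backward through a chain of earlier queries. Each link is short enough that saturation can be controlled, and it yields one polynomial that is valid at several condition numbers. Potential theory then shows that a stretch of the chain that gains accuracy at condition number $4^k$ advances at speed only $\mathcal O(2^{-k})$ on all easier classes. These stretches become the stages $n_k$.

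### 4.2 The Roles of Detection and Lipschitz Continuity

Rounding alone does not cause the logarithmic loss. A restart test on gradient norms, in the style of Nesterov [2013], avoids it in the same oracle model.

**Proposition 1.** *There is a method that knows only $\lambda$ and, after $T$ rounded queries, has error*
$$\mathcal O\Big(\kappa^{3/2}\,\frac{G^2}\lambda\exp\Big(-\frac T{34\sqrt\kappa}\Big)\Big)$$
*on $\mathcal F(\kappa)$, for every $\kappa\le1/(5\eta)$.*

For this method the infimum in Corollary 1(i) is $\Omega(T)$. The best fixed-step method thus falls short of full acceleration by a factor $\Theta(\log T)$.

Without Lipschitz continuity, fixed steps lose much more. The following elementary fact confirms the conjecture of Zhao et al. [2025] within this class of methods.

**Proposition 2.** *Consider a fixed-step method with $T$ exact gradients, applied to one-dimensional quadratics. Suppose that it reduces the distance to $x_\star$ by a factor of at least $e^{E}$, where $E>0$, for all curvatures in $[\lambda,4\lambda]$. Let $k\ge1$ satisfy $2^k\ge12T/E$. Then it increases that distance by a factor of at least $e^{E/2}$ for some curvature in $[\lambda,4^k\lambda]$.*

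**Remark 2.** Theorem 2(ii) needs $\eta>0$. The proof perturbs the answer to one query while leaving nearby queries unchanged, and we do not know whether the result holds for $\eta=0$. The theorem also does not cover random coefficients, or nonlinear operations such as clipping and active projections.

## 5 Conclusion

When $\lambda$ is known and Assumption 1 holds, detection is unnecessary for adapting to noise or to any Hölder exponent below one. At the smooth endpoint, and under rounding, fixed coefficients must divide their queries among the scales of the condition number. Staircase schedules realize every such division. It remains open to settle the case $\eta=0$ and to find the best constant in (2).

## References

- Y. Arjevani and O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. *ICML*, 2016.
- N. S. Aybat, A. Fallah, M. Gürbüzbalaban, and A. Ozdaglar. A universally optimal multistage accelerated stochastic gradient method. *NeurIPS*, 2019.
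- O. Devolder, F. Glineur, and Y. Nesterov. First-order methods with inexact oracle: the strongly convex case. CORE Discussion Paper 2013/16, 2013.
- N. Doikov. Lower complexity bounds for minimizing regularized functions. arXiv:2202.04545, 2022.
- S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I. *SIAM J. Optim.*, 2012.
- L. Jiang, K. Tang, and Z. Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878, 2026.
- I. Kuruzov, A. Vyguzov, I. Dorofeev, and A. Gasnikov. Universal restart-free proximal acceleration with upper and lower curvature adaptation. arXiv:2611.41731, 2026.
- A. Nemirovski and Y. Nesterov. Optimal methods of smooth convex minimization. *USSR Comput. Math. Math. Phys.*, 1985.
- Y. Nesterov. Gradient methods for minimizing composite functions. *Math. Program.*, 2013.
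- Y. Nesterov. Universal gradient methods for convex optimization problems. *Math. Program.*, 2015.
- B. T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- V. Roulet and A. d'Aspremont. Sharpness, restart, and acceleration. *SIAM J. Optim.*, 2020.
- P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
- S. Vaswani, B. Dubois-Taine, and R. Babanezhad. Towards noise-adaptive, problem-adaptive (accelerated) stochastic gradient descent. *ICML*, 2022.
- Y. Zhao, Y.-H. Yan, K. Y. Levy, and P. Zhao. Gradient-variation online adaptivity for accelerated optimization with Hölder smoothness. *NeurIPS*, 2025. arXiv:2511.02276.

## A Omitted Details for Section 3

### A.1 Proof of Lemma 1

Let $f(v)=h(x_t)+\langle\nabla h(x_t),v-x_t\rangle+\frac\lambda2\|v\|^2$. This function is convex, and $f\le\ell$ on $\mathcal X$. Hence
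$$\ell(y_t)=f(y_t)+\mathcal D_h(y_t,x_t)\le(1-\beta)\ell(y_{t-1})+\beta f(v_t)+\mathcal D_h(y_t,x_t).$$

The point $v_t$ minimizes over $\mathcal X$ the $\lambda$-strongly convex function
$$\beta f(v)+\beta\langle\xi_t,v\rangle+\tfrac{(1-\beta)\lambda}2\|v-v_{t-1}\|^2.$$
Write $\Delta=v_t-v_{t-1}$. Comparing $v_t$ with $x_\star$ gives
$$\beta f(v_t)+\tfrac\lambda2\|v_t-x_\star\|^2\le\beta\ell(x_\star)+\tfrac{(1-\beta)\lambda}2\big(\|v_{t-1}-x_\star\|^2-\|\Delta\|^2\big)-\beta\langle\xi_t,v_t-x_\star\rangle.$$
Adding the two inequalities and using $\beta\le\frac12$, we get
$$\Phi_t\le(1-\beta)\Phi_{t-1}+\mathcal D_h(y_t,x_t)-\tfrac\lambda4\|\Delta\|^2-\beta\langle\xi_t,v_t-x_\star\rangle.$$
Since $y_t-x_t=\beta\Delta$, we have $\mathcal D_h(y_t,x_t)\le\delta(\beta)+\frac\lambda8\|\Delta\|^2$. Also $-\beta\langle\xi_t,\Delta\rangle\le\frac{2\beta^2}\lambda\|\xi_t\|^2+\frac\lambda8\|\Delta\|^2$. This proves the recursion.

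For (a), (b) and (c), put $r=\|y-x\|$ and bound $\mathcal D_h(y,x)$ by $2Gr$, $Lr^2/2$ and $L_\nu r^{1+\nu}/(1+\nu)$ respectively. Then maximize over $r\ge0$. In case (c) the maximum is $\frac{1-\nu}{2(1+\nu)}R_\nu(2\beta)^{b_\nu+1}\le\beta R_\nu(2\beta)^{b_\nu}$. ∎

### A.2 Proof of Theorem 1

The budget is respected because $\frac14\sum_{i\ge0}2^{-i/2}<1$. Strong convexity gives
$$\lambda\|x_\star\|^2\le\Phi_0=h(0)-h(x_\star)\le G\|x_\star\|,$$
so $\Phi_0\le G^2/\lambda$. By Lemma 1, $\mathbb E\Phi_t\le U_t+V_t$, where $U_0=G^2/\lambda$, $V_0=0$, and
$$U_t=(1-\beta)U_{t-1}+\delta(\beta),\qquad V_t=(1-\beta)V_{t-1}+2\beta^2\sigma^2/\lambda.$$

Let $S_j=\sum_{k=j}^Jn_k2^{-k-1}$ and $S_{J+1}=0$. Keeping only the term $k=j$ and using $T\ge2^J$ gives
$$S_j\ge\max\Big\{\frac{\pi_jT}{2^{j+2}},\ \frac{2^{(J-j)/2}}{16}\Big\}-\frac14.\tag{3}$$
Thus $S_1\ge\sqrt T/32-\frac14$, and $S_{j+1}\ge2^{(J-j)/2}/23-\frac14$ for every $j\in[J]$. Since $2^{-j}\le2^{J-j+1}/T$, it follows that for each $b>0$,
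$$\sum_{j=1}^J2^{-jb}e^{-S_{j+1}}\le T^{-b}\sum_{i\ge0}2^{(i+1)b}\exp\Big(\frac14-\frac{2^{i/2}}{23}\Big).\tag{4}$$
The series on the right converges.

If a nonnegative sequence satisfies $Z_t\le(1-\beta)Z_{t-1}+\beta F_j$ throughout stage $j$, with $F_j\geq0$, then its final value is at most $Z_0e^{-S_1}+\sum_jF_je^{-S_{j+1}}$. For $V_t$ we take $F_j=2^{-j}\sigma^2/\lambda$, and (4) gives the noise term. For $U_t$ in part (i), Lemma 1(c) allows $F_j=R_\nu2^{-jb_\nu}$. This proves (i).

For (ii), Lemma 1(a) and $\beta\le\frac14$ give $U_t\le2G^2/\lambda$ at all times. If $j\le J$, Lemma 1(b) gives $\delta(\beta)=0$ from stage $j$ onward. The final $U_t$ is then at most $2G^2e^{-S_j}/\lambda$, and (3) applies. If $j>J$, then $\pi_jT/2^{j+2}\le\frac14$. Both cases follow from $2e^{1/4}<3$. ∎

## B Omitted Details for Section 4

### B.1 Proof of Theorem 2(i)

Both $y_{t-1}$ and $v_{t-1}$ lie within $\sqrt{2\Phi_{t-1}/\lambda}$ of $x_\star$, and so does $x_t$. When $\eta\kappa\le\frac15$, this gives $\|\xi_t\|\le\frac15\sqrt{2\lambda\Phi_{t-1}}$. The last two terms in Lemma 1 then sum to at most $(\frac4{25}\beta^2+\frac25\beta)\Phi_{t-1}$. Therefore
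$$\Phi_t\le(1-\beta/2)\Phi_{t-1}+\delta(\beta).\tag{5}$$
By Lemma 1(a), $\Phi_t\le4G^2/\lambda$ throughout the run. On $\mathcal F(4^j)$, every stage $k\ge j$ has $\delta(\beta)=0$ and multiplies $\Phi$ by at most $\exp(-n_k2^{-k-2})$. ∎

### B.2 Useful Lemmas for Theorem 2(ii)

Fix the method, and rescale so that $\lambda=G=1$. Put $z_0=0$ and $z_s=x_s-g_s$ for $s\in[T]$. By induction, $x_t$ is a fixed linear combination of $z_1,\dots,z_{t-1}$. Choosing the coefficient of $z_0$ appropriately, we may write
$$x_t-x_\star=\sum_{0\le s<t}M_{ts}(z_s-x_\star),\qquad\sum_{0\le s<t}M_{ts}=1.\tag{6}$$

For $t\in[T+1]$ and $j\in[J]$, let $e_t(j)$ be the supremum of $\|x_t-x_\star\|$ over $\mathcal F(4^j)$ and all rounded answers. Set $e_0(j)=1$. These numbers are nondecreasing in $j$. They are finite because $\|x_\star\|\le1$ and $\|g_s\|\le2(\|x_s\|+1)$.

Put $P=4/\eta$, so that $P\ge20K$. Let $\mathrm{clip}_\tau$ be the projection onto $[-\tau,\tau]$. The first lemma uses a worst-case run to plant a disturbance in a new coordinate.

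**Lemma 2 (Probing One Query).** *Let $j\in[J]$, $0\le s\le T$, $a\in[0,4^j-1]$ and $\tau\ge0$, with $a\tau\le\frac14$. Define*
$$p_r=\sum_{0\le i<r}M_{ri}u_i,\qquad
u_r=\begin{cases}0,&r<s,\\ e_s(j)/P,&r=s,\\ -a\,\mathrm{clip}_\tau(p_r),&r>s.\end{cases}$$
*Then $|p_r|\le e_r(j)$ for all $r\in[T+1]$.*

*Proof.* If $s\ge1$, choose an objective $\frac12\|x\|^2+h(x)$ in $\mathcal F(4^j)$ and errors $\xi_1,\dots,\xi_{s-1}$ for which $\|x_s-x_\star\|\ge e_s(j)/2$. In this case set $c=0$. If $s=0$, take $h=0$ and $c=-1/P$.

Add one coordinate $\omega$, and consider
$$\tilde\ell(x,\omega)=\tfrac12\|x\|^2+\tfrac12\omega^2+\tfrac14h(2x)+\psi(\omega),\qquad
\psi'(\omega)=-c+a\,\mathrm{clip}_\tau(\omega-c).$$
Each of the last two terms is convex, $\frac12$-Lipschitz and $(4^j-1)$-smooth. So $\tilde\ell\in\mathcal F(4^j)$. The last coordinate of its minimizer is $c$.

Before time $s$, use the errors $(\xi_r/2,0)$. They are admissible, and the first block follows the chosen run scaled by $\frac12$. If $s\ge1$, strong convexity shows that the gradient at time $s$ has norm at least $e_s(j)/4$. We may therefore use the error $(0,-e_s(j)/P)$ at that time. All later answers are exact.

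By (6) and induction, $p_r$ and $u_r$ are the last coordinates of $x_r-x_\star$ and $z_r-x_\star$ in this new run. The claim follows from the definition of $e_r(j)$. ∎

Taking $a=0$ gives
$$|M_{rs}|\,e_s(j)\le P\,e_r(j)\qquad\text{for all }s<r.\tag{7}$$
Every row of $M$ has a nonzero entry, so induction shows that all $e_t(j)$ are positive. Write $E_t(j)=-\ln e_t(j)$, and set
$$\Lambda=\ln(T^2P^3),\qquad m=\lceil2^J\Lambda\rceil,\qquad B=2mK(2KP)^m,\qquad\Gamma=m\ln B.$$

The second lemma finds one earlier index that accounts for the accuracy of $x_t$ at several scales at once.

**Lemma 3 (Common Ancestor).** *Let $t\in[T+1]$ and $k\in[J]$ satisfy $E_t(k)\ge\Gamma$. Then there are an index $s$, with $s=0$ or $1\le s\le t-m$, and a polynomial $w$ of degree at most $m$, such that $w(-1)=1$ and*
$$|w(a)|\le e^{\Lambda}\,\frac{e_t(j)}{e_s(j)}\qquad\text{for all }j\in[k]\text{ and }a\in[0,4^j-1].$$

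*Proof.* **Step 1: separate near queries from far ones.** Let
$$W=\{r\ge1:\ t-m<r\le t\},\qquad\rho_r=\max_{j\in[k]}\frac{e_r(j)}{e_t(j)}\quad(r\in W).$$
We have $|W|\le m$ and $\rho_t=1$. So one of the $m$ intervals $(B^i,B^{i+1}]$, $0\le i<m$, contains no $\rho_r$. Call it $(Q,QB]$, and let $N=\{r\in W:\rho_r\le Q\}$. Then $t\in N$, and $\rho_r>QB$ for $r\in W\setminus N$.

**Step 2: expand along paths through near queries.** For $0\le s<t$, define
$$w_s(a)=\sum(-a)^{i-1}M_{r_ir_{i-1}}\cdots M_{r_1r_0}.$$
The sum is over all $i\geq1$ and all paths $s=r_0<r_1<\dots<r_i=t$ with $r_1,\dots,r_i\in N$. There are at most $2^m$ paths, and each has $i\le m$.

For $s\in W\setminus N$, apply (7) at the scale $j$ that attains $\rho_s$. The product of coefficients along a path then has absolute value at most $P^i/\rho_s$. Hence, for $|a|\le K$,
$$\sum_{s\in W\setminus N}|w_s(a)|\le\frac{m(2KP)^m}{QB}=\frac1{2KQ}.\tag{8}$$

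Now take any reals $u_0,\dots,u_{t-1}$, and let $p_r=\sum_{i<r}M_{ri}u_i$. For $r\in N\setminus\{t\}$, substitute $u_r=(u_r+ap_r)-ap_r$ repeatedly, working backward from $t$. This gives
$$p_t=\sum_{r\in N\setminus\{t\}}w_r(a)(u_r+ap_r)+\sum_{\substack{0\le s<t\\ s\notin N}}w_s(a)u_s.\tag{9}$$

**Step 3: choose the ancestor.** In (9), take $a=-1$ and all $u_r=1$. Then all $p_r=1$ by (6), so $\sum_{s\notin N}w_s(-1)=1$. By (8), the indices in $W\setminus N$ contribute at most $\frac12$ in absolute value. At most $T$ indices below $t$ lie outside $W$. One of them, which we now fix as $s$, satisfies
$$|w_s(-1)|\ge\frac1{2T}.\tag{10}$$
Because $s\notin W$, either $s=0$ or $s\le t-m$.

**Step 4: bound its polynomial at every scale.** Fix $j\in[k]$ and $a\in[0,4^j-1]$, and set $\tau=Qe_t(j)$. Since $e_t(j)\le e_t(k)\le B^{-m}$ and $Q\le B^{m-1}$, we have $a\tau\le K/B\le\frac14$.

Apply Lemma 2 with the disturbance placed at some $r\in N\setminus\{t\}$. For every $i\in N$ it gives $|p_i|\le e_i(j)\le\tau$, so no near query is clipped. The first sum in (9) therefore reduces to $w_r(a)e_r(j)/P$.

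In the second sum, $u_i=0$ outside $W$, and $|u_i|\le K\tau$ on $W\setminus N$. By (8), this sum has absolute value at most $e_t(j)/2$. Since also $|p_t|\le e_t(j)$, we obtain
$$|w_r(a)|\le2P\,\frac{e_t(j)}{e_r(j)}\qquad\text{for all }r\in N\setminus\{t\}.$$

Finally, split off the first edge of each path from $s$, and use (7):
$$|w_s(a)|=\Big|M_{ts}-a\sum_{r\in N\setminus\{t\}}w_r(a)M_{rs}\Big|\le3TKP^2\,\frac{e_t(j)}{e_s(j)}.$$
Take $w=w_s/w_s(-1)$. The claim follows from (10) and $6K\le P$. ∎

### B.3 Proof of Theorem 2(ii)

Let $s$ be the ancestor that Lemma 3 assigns to $(t,k)$. Apply Lemma 4 of Appendix C to its polynomial. For every $j\le k$,
$$(1-\theta_{jk})\big(E_t(j)-E_s(j)\big)+\theta_{jk}\big(E_t(k)-E_s(k)\big)\le\frac{3m}{2^k}+\Lambda\le\frac{4m}{2^k}.\tag{11}$$
Here $\theta_{jk}\in[0,\frac12]$ depends only on $j$ and $k$.

Start at $t=T+1$, and run through the phases $k=J,J-1,\dots,1$. In phase $k$, as long as $E_t(k)\ge\Gamma$, jump from $t$ to the ancestor of $(t,k)$. Every phase ends, because $t$ decreases and $E_0(k)=0<\Gamma$. Let $c_k$ be the number of jumps in phase $k$, let $t_k$ be its final index, and put $t_{J+1}=T+1$.

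Sum (11) over phase $k$. Both differences telescope. If $c_k>0$, then $E_{t_{k+1}}(k)\ge\Gamma>E_{t_k}(k)$, so the second total is positive and may be dropped. This gives
$$E_{t_{k+1}}(j)-E_{t_k}(j)\le\frac{8mc_k}{2^k}\qquad\text{for all }j\le k,$$
which also holds when $c_k=0$. Summing over $k\ge j$ and using $E_{t_j}(j)<\Gamma$, we find
$$E_{T+1}(j)\le\Gamma+8\sum_{k=j}^J\frac{mc_k}{2^k}.$$

At most one jump lands on $0$. Every other jump lowers $t$ by at least $m$ and leaves $t\ge1$. Let $n_k$ be $m$ times the number of these other jumps in phase $k$. Then $\sum_kn_k\le T$.

By strong convexity, the worst-case error on $\mathcal F(4^j)$ is at least $e_{T+1}(j)^2/2$. Therefore
$$\mathcal E_{\mathcal A}(4^j)\le\ln2+2\Gamma+8m+16\sum_{k=j}^J\frac{n_k}{2^k}.$$
We have $m\le\Gamma=\mathcal O(m^2\ln P)=\mathcal O(K\ln^3(T/\eta))$, which proves the first claim. For (2), multiply by $2^j$, sum over $j$, and use $\sum_{j\le k}2^j\le2^{k+1}$. ∎

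### B.4 Proof of Corollary 1

For $\kappa\ge1$, let $j(\kappa)$ be the least $j\ge1$ with $4^j\ge\kappa$. Then $4^{j(\kappa)-1}\le\kappa$. Every choice of $J$ below satisfies $\eta\le1/(5\cdot4^J)$ for large $T$.

*(i)* Take $J=\lfloor\frac16\log_2T\rfloor$. The last term of (2) is $\mathcal O(T^{7/8})$, so some $j\in[J]$ has $2^j\mathcal E_{\mathcal A}(4^j)=\mathcal O(T/\log T)$. Conversely, take $J=\lceil\frac16\log_2T\rceil$ and $n_k=\lfloor T/J\rfloor$. Theorem 2(i) at $j(\kappa)$ gives, for all $\kappa\le T^{1/3}$,
$$\sqrt\kappa\,\mathcal E(\kappa)\ge\tfrac18\lfloor T/J\rfloor-T^{1/6}\ln4.$$

*(ii)* By monotonicity, the integral is finite exactly when $Z=\sum_{j\ge0}1/\varphi(4^j)$ is finite. Suppose that the methods exist. Fix $J$, divide (2) by $T$, and let $T\to\infty$. This gives $c\sum_{j=1}^J1/\varphi(4^j)\le32$ for every $J$, so $Z<\infty$.

If $Z<\infty$, take $J=\lfloor\frac16\log_2T\rfloor$ and $n_j=\lfloor T/(Z\varphi(4^{j-1}))\rfloor$. Theorem 2(i) at $j(\kappa)$ gives the claim with $c=1/(8Z)$. ∎

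### B.5 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Keep a point $y$, its oracle answer $g$, and a level $j$. Initially $y=0$ and $j=1$. A block runs $j2^{j+4}$ iterations of (1) from $y_0=v_0=y$ with $\beta=2^{-j-1}$. It then queries the resulting average $y'$ and receives $g'$. If $\|g'\|^2\le e^{-j}\|g\|^2$, replace $(y,g)$ by $(y',g')$. Otherwise increase $j$ by one. Output $y$ when the budget ends.

Let $j_\star=j(\kappa)$. A block starts with $\Phi\le\|\nabla\ell(y)\|^2/\lambda$ and ends with $\|\nabla\ell(y')\|^2\le2\kappa\lambda\Phi$. At level $j_\star$, inequality (5) multiplies $\Phi$ by at most $e^{-4j_\star}$. Since $\eta\le\frac15$,
$$\|g'\|^2\le\tfrac92\,4^{j_\star}e^{-4j_\star}\|g\|^2\le e^{-j_\star}\|g\|^2.$$
So the level never exceeds $j_\star$.

A block at level $j$ costs at most $17j2^j$ queries. Hence the rejected blocks and the unfinished block together cost at most $34j_\star2^{j_\star}$. Accepted blocks reduce $\ln\|g\|^2$ by at least $1/(17\cdot2^{j_\star})$ per query. The final answer therefore satisfies
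$$\|g\|^2\le(1+\eta)^2G^2\exp\Big(2j_\star-\frac{T-1}{17\cdot2^{j_\star}}\Big).$$
The claim follows from $\ell(y)-\ell(x_\star)\le\|g\|^2/\lambda$, $2^{j_\star}\le2\sqrt\kappa$ and $e^{2j_\star}\le8\kappa^{3/2}$. ∎

*Proof of Proposition 2.* On the quadratic $\frac{\lambda(1+a)}2(x-x_\star)^2$, Definition 1 gives $x_{T+1}-x_\star=-w(a)x_\star$. Here $w$ is a polynomial of degree at most $T$ with $w(-1)=1$. Define $\gamma$ by $\max_{[0,4^k-1]}|w|=e^{-\gamma}$. Lemma 4 yields
$$(1-\theta_{1k})E+\theta_{1k}\gamma\le3T2^{-k}\le E/4.$$
Since $0\le\theta_{1k}\le\frac12$, this forces $\gamma\le-E/2$. ∎

## C Supporting Lemma

The following is a form of the classical two-constants theorem [Ransford, 1995]. We include the proof to fix the constants.

**Lemma 4.** *For integers $1\le j\le k$ there is $\theta_{jk}\in[0,\frac12]$ with the following property. Let $\alpha,\gamma\in\mathbb R$, and let $w$ be a polynomial of degree at most $n$ with $w(-1)=1$. If $|w|\le e^{-\alpha}$ on $[0,4^j-1]$ and $|w|\le e^{-\gamma}$ on $[0,4^k-1]$, then*
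$$(1-\theta_{jk})\alpha+\theta_{jk}\gamma\le3n\,2^{-k}.$$

*Proof.* Put $q=(2^k-1)/(2^k+1)$, and define
$$a(\zeta)=\frac{(1+q)^2\zeta}{(\zeta+q)(1+q\zeta)}-1,\qquad
F(\zeta)=w(a(\zeta))\Big(\frac{\zeta+q}{1+q\zeta}\Big)^n.$$
The pole at $-q$ cancels, so $F$ is holomorphic on a neighborhood of the closed unit disc. Also $F(0)=q^n$.

On the unit circle, $|F(\zeta)|=|w(a(\zeta))|$ and
$$1+a(\zeta)=\frac{(1+q)^2}{|1+q\zeta|^2}\in[1,4^k].$$
This quantity is at most $2$ when $\operatorname{Re}\zeta\ge0$. Let $\theta_{jk}$ be the fraction of the circle on which it exceeds $4^j$, so that $\theta_{jk}\le\frac12$. Since $\ln|F|$ is subharmonic,
$$n\ln q\le\frac1{2\pi}\int_0^{2\pi}\ln|F(e^{i\phi})|\,d\phi\le-(1-\theta_{jk})\alpha-\theta_{jk}\gamma.$$
Finally, $\ln(1/q)\le3\cdot2^{-k}$ for every $k\ge1$. ∎
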